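\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\ve}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{A short proof of the averaging theorem for the Riccati equation
of vibrational $H_\infty$ control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safonov and Strygin showed that a matrix Riccati equation with continuous periodic
coefficients of sufficiently high frequency has a positive definite stabilizing
periodic solution, provided that the averaged algebraic equation has a positive
definite stabilizing solution. They also expanded the periodic solution in powers
of the small parameter. We give an elementary proof. A one-line induction shows
that the formal series converges, so its sum is the solution and its tail bounds
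the error. No fixed point theorem or implicit function theorem is used. The
closed-loop systems are misprinted in the original statements. We correct them and
show by examples that the printed versions are false.
\end{abstract}

Fast oscillation of the parameters of a system can improve its behaviour without
any measurement of the state. This is Meerkov's principle of vibrational control
\cite{Me}. Safonov and Strygin \cite{SS} applied it to the attenuation of a
disturbance $w$ in the system
$$
\dot x=A_\ve(t)x+B_1u+B_2w,\qquad z=Lx,\qquad
A_\ve(t)=A+\frac1\ve\sin\frac t\ve\,K,
$$
where $A,K,B_1,B_2,L$ are constant real matrices, $x(0)=0$, and $\ve>0$ is small.
For $\gamma>0$ put $D=B_1B_1^\top-\gamma^{-2}B_2B_2^\top$ and $C=L^\top L$. A
positive definite stabilizing periodic solution of
\begin{equation}\label{vibr}
\dot R=-A_\ve^\top R-RA_\ve+RDR-C
\end{equation}
gives a feedback $u=-B_1^\top Rx$ for which
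$\|z\|_{L^2}^2+\|u\|_{L^2}^2\le\gamma^2\|w\|_{L^2}^2$; see \cite{Co} for the
periodic $H_\infty$ theory. This serves only as motivation. Of $C$ and $D$ we use
nothing but their symmetry.

The main theorem of \cite{SS} obtains such solutions by averaging. Its proof
constructs a formal series, truncates it, splits the equation for the remainder
into a mean part and an oscillating part, and solves the resulting system by a
contraction principle for vector-valued norms. Two classical methods also apply.
One reads the solution off an invariant subspace of the Hamiltonian monodromy
matrix \cite{BCD}. The other, the shortest we know, is the implicit function
theorem, applied to the period map \cite{SVM} or, following Mawhin \cite{Ma}, in a
space of functions (see \cite{MN} for a recent account). There one inverts the
linearized problem, uses a higher-order version of the implicit function theorem
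to get the expansion, and treats stability separately. The analytic version would
also give convergence of the expansion.

In the present note we simply sum the formal series. Its coefficients are defined
by the linear inversion that the proof in \cite{SS} and the implicit function
argument need in any case. The remaining nonlinear analysis is the one-line
induction (\ref{ind}), which gives existence and the error estimates of all orders
at once. We need no equation for the remainder, no theorem on the dependence of
solutions on parameters, and no Floquet theory.

The ingredients are not new. The recursion is that of \cite{SS}, with primitives
normalized to have zero mean. Bounding it by a scalar recursion is Cauchy's method
of majorants, whose use for periodic solutions goes back to Lyapunov; see
\cite{GR}, and see \cite{Ba} for a similar quadratic majorant in a periodically
driven quantum system. Adding a small oscillating term to a Lyapunov function is a
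standard device of averaging, used for instance in \cite{BP}.

As in \cite{SS}, we begin with the equation in standard form,
\begin{equation}\label{ric}
\dot R=\ve F(t,R),\qquad F(t,R)=-A^\top(t)R-RA(t)+RD(t)R-C(t).
\end{equation}
Here $A,D,C$ are continuous $T$-periodic real $n\times n$ matrix functions, and
$D,C$ are symmetric, with no assumption on their signs. A bar denotes the mean over
a period. We write $\|\cdot\|$ for the operator norm of a matrix and, for a periodic
matrix function, for the supremum of this norm over $t$. The averaged equation is
\begin{equation}\label{aver}
-\bar A^\top R-R\bar A+R\bar DR-\bar C=0.
\end{equation}

\begin{theorem}
Let $R_0=R_0^\top>0$ be a solution of (\ref{aver}) for which $\bar A-\bar DR_0$ is
Hurwitz. Then there are constant symmetric matrices $R_1,R_2,\ldots$, continuous
symmetric $T$-periodic functions $\Pi_1,\Pi_2,\ldots$ of zero mean, and positive
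numbers $\ve_0,\delta,r,M,\alpha$, all independent of $\ve$, such that the
following holds for $0<\ve<\ve_0$.
\begin{enumerate}
\item The series $R_*(t)=R_0+\sum_{k\ge1}\ve^k(R_k+\Pi_k(t))$ converges uniformly
to a $T$-periodic symmetric positive definite solution of (\ref{ric}).
\item For every $N\ge0$ the function
$$
R_{(N)}(t)=R_0+\sum_{k=1}^N\ve^k(R_k+\Pi_k(t))+\ve^{N+1}\Pi_{N+1}(t)
$$
satisfies $\|R_*-R_{(N)}\|\le\delta\,(\ve/r)^{N+1}$.
\item Every solution of the closed-loop system
\begin{equation}\label{loop}
\dot x=\ve\,[A(t)-D(t)R_*(t)]\,x
\end{equation}
satisfies $|x(t)|\le Me^{-\alpha\ve(t-s)}|x(s)|$ for $t\ge s$.
\end{enumerate}
\end{theorem}

This contains Theorem 1 of \cite{SS}, with one correction: there (\ref{loop}) is
printed without the factor $\ve$. System (\ref{loop}) is the closed loop that
belongs to (\ref{ric}), and it is the one needed in the application to
(\ref{vibr}). Without the factor the assertion is false; see Example 1.

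\medskip
{\it Proof.} For symmetric $X$ put $\cL X=-(A-DR_0)^\top X-X(A-DR_0)$. Then
\begin{equation}\label{expand}
F(t,R_0+X)=F_0+\cL X+XDX,
\end{equation}
where $F_0=F(t,R_0)$ has zero mean by (\ref{aver}).

We use two linear operations, both of which preserve symmetry. First, a continuous
$T$-periodic function $f$ of zero mean has a unique $T$-periodic primitive $Jf$ of
zero mean, and $\|Jf\|\le T\|f\|$. Second, let $H=\bar A-\bar DR_0$. On constant
symmetric matrices the operator $\Lambda X=\overline{\cL X}=-H^\top X-XH$ is
invertible, because $H$ is Hurwitz:
\begin{equation}\label{lyap}
\Lambda^{-1}Y=\int_0^\infty e^{H^\top s}\,Y\,e^{Hs}\,ds.
\end{equation}

For $k=1,2,\ldots$ define successively
\begin{equation}\label{rec}
\begin{gathered}
\Pi_k=JF_{k-1},\qquad Q_k=\sum_{i=1}^{k-1}U_iDU_{k-i},\qquad
R_k=-\Lambda^{-1}\bigl(\overline{\cL\Pi_k+Q_k}\bigr),\\
U_k=R_k+\Pi_k,\qquad F_k=\cL U_k+Q_k.
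\end{gathered}
\end{equation}
The choice of $R_k$ gives $\bar F_k=0$, so the next step is defined. All these
matrices are symmetric, since transposition only reverses the order of the terms
of $Q_k$. Note that $\dot U_k=F_{k-1}$.

We now prove convergence. Put $a_0=\|F_0\|$ and $a_k=\|U_k\|+\|F_k\|$ for $k\ge1$.
By (\ref{rec}), the pair $(U_k,F_k)$ is the image of $(F_{k-1},Q_k)$ under a bounded
linear map that does not depend on $k$. Hence there is $c>0$ such that
$$
a_k\le c\Bigl(a_{k-1}+\sum_{i=1}^{k-1}a_ia_{k-i}\Bigr)\qquad\text{for all }k\ge1.
$$
Put $\delta=1/(2c)$, $r=\delta^2/(a_0+\delta)$ and $s_N=\sum_{k=1}^Na_kr^k$, so that
$s_0=0$. Multiply the last inequality by $r^k$ and sum over $1\le k\le N+1$. If
$s_N\le\delta$, we get
\begin{equation}\label{ind}
s_{N+1}\le c\bigl(r(a_0+s_N)+s_N^2\bigr)\le c\,(\delta^2+\delta^2)=\delta.
\end{equation}
By induction, $\sum_{k\ge1}a_kr^k\le\delta$.

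Thus for $0<\ve\le r$ the series $R_*=R_0+\sum_{k\ge1}\ve^kU_k$ and its termwise
derivative converge absolutely and uniformly. Multiplying out the series in
(\ref{expand}), we find
$$
\ve F(t,R_*)=\ve F_0+\sum_{k\ge1}\ve^{k+1}(\cL U_k+Q_k)
=\sum_{k\ge0}\ve^{k+1}F_k=\dot R_*.
$$
Also $\|R_*-R_0\|\le\delta\ve/r$, so $R_*(t)>0$ for small $\ve$. This is
assertion 1. Since $\|R_{N+1}\|=\|\bar U_{N+1}\|\le a_{N+1}$, assertion 2 follows
from
$$
\|R_*-R_{(N)}\|=\Bigl\|\ve^{N+1}R_{N+1}+\sum_{k\ge N+2}\ve^kU_k\Bigr\|
\le\sum_{k\ge N+1}a_k\ve^k\le\delta\,(\ve/r)^{N+1}.
$$

Finally, put $S=\Lambda^{-1}I$, which is positive definite by (\ref{lyap}). The
function $\cL S-I$ has zero mean, so we may set $V=S+\ve J(\cL S-I)$. Uniformly in
$t$ we have $V=S+O(\ve)$ and $R_*=R_0+O(\ve)$. Hence along (\ref{loop})
$$
\frac{d}{dt}\,x^\top Vx
=\ve\,x^\top\bigl[(\cL S-I)-\cL S+O(\ve)\bigr]x
=-\ve\,x^\top[I+O(\ve)]\,x.
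$$
For small $\ve$ we have $S/2\le V\le2S$, and the right-hand side is at most
$-\ve|x|^2/2\le-\ve\,x^\top Vx/(4\|S\|)$. Integration gives assertion 3, with
$\alpha=1/(8\|S\|)$ and $M=2(\|S\|\,\|S^{-1}\|)^{1/2}$. \hfill$\square$

\medskip
We return to (\ref{vibr}), where $A,D,C$ are constant, and make the substitution
used in \cite{SS}. Let $\tau=t/\ve$, $\Psi(\tau)=\exp\bigl((\cos\tau-1)K^\top\bigr)$
and $R=\Psi P\Psi^\top$. Since $d\Psi/d\tau=-\sin\tau\,K^\top\Psi$, the terms of
order $1/\ve$ cancel, and (\ref{vibr}) is equivalent to
\begin{equation}\label{ricP}
\frac{dP}{d\tau}=\ve\bigl(-\cA^\top P-P\cA+P\cD P-\cC\bigr),
\end{equation}
with the $2\pi$-periodic coefficients
$$
\cA=\Psi^\top A(\Psi^\top)^{-1},\qquad
\cD=\Psi^\top D\Psi,\qquad
\cC=\Psi^{-1}C(\Psi^\top)^{-1}.
$$

\begin{theorem}
Let $P_0=P_0^\top>0$ be a solution of
$-\bar\cA^\top P-P\bar\cA+P\bar\cD P-\bar\cC=0$ for which $\bar\cA-\bar\cD P_0$ is
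Hurwitz. Let $P_*$, $P_{(N)}$, $\ve_0$, $\delta$, $r$ be the solution, the
approximations and the constants that Theorem 1 gives for (\ref{ricP}). Then for
$0<\ve<\ve_0$ the function $R_*(t)=(\Psi P_*\Psi^\top)(t/\ve)$ is a
$2\pi\ve$-periodic symmetric positive definite solution of (\ref{vibr}). For every
$N\ge0$,
$$
\sup_t\bigl\|R_*(t)-(\Psi P_{(N)}\Psi^\top)(t/\ve)\bigr\|
\le\|\Psi\|^2\,\delta\,(\ve/r)^{N+1}.
$$
The closed-loop system, in either of its two forms
\begin{equation}\label{loops}
\frac{dx}{dt}=[A_\ve(t)-DR_*(t)]\,x,\qquad
\frac{dy}{dt}=(\cA-\cD P_*)(t/\ve)\,y,
\end{equation}
is exponentially stable, with constants independent of $\ve$.
\end{theorem}

{\it Proof.} The matrix $\Psi$ is $2\pi$-periodic, invertible and independent of
$\ve$. Hence the properties of $R_*$ and the estimate follow from assertions 1
and 2 of Theorem 1. In the time $\tau$ the second system in (\ref{loops}) reads
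$dy/d\tau=\ve(\cA-\cD P_*)y$. Assertion 3 therefore gives
$|y(t)|\le Me^{-\alpha(t-s)}|y(s)|$ for $t\ge s$. The substitution
$y=\Psi^\top(t/\ve)x$ takes the first system to the second, so the same bound holds
for $x$ with $M\|\Psi\|\,\|\Psi^{-1}\|$ in place of $M$. \hfill$\square$

\medskip
This contains Theorem 2 of \cite{SS}, again with one correction: there the second
system in (\ref{loops}) is printed with $R_*$ in place of $P_*$, which mixes the two
systems of coordinates. We end by showing that neither correction can be omitted.

\medskip
{\bf Example 1.} In (\ref{ric}) take $D=0$, $C=I/2$ and the matrix of Markus and
Yamabe \cite{MY},
$$
A(t)=\begin{pmatrix}
-1+\frac32\cos^2t&1-\frac32\sin t\cos t\\[2pt]
-1-\frac32\sin t\cos t&-1+\frac32\sin^2t
\end{pmatrix},\qquad
\bar A=\begin{pmatrix}-\frac14&1\\[2pt]-1&-\frac14\end{pmatrix}.
$$
The hypotheses of Theorem 1 hold with $R_0=I$. Without the factor $\ve$, system
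(\ref{loop}) is $\dot x=A(t)x$, which has the unbounded solution
$e^{t/2}(\cos t,-\sin t)^\top$.

\medskip
{\bf Example 2.} In (\ref{vibr}) take $n=1$ and $A=K=D=-1$. Then
$\Psi=e^{1-\cos\tau}$, and $m=\overline{\Psi^2}\ge e^2$ by Jensen's inequality.
Choose $C>0$ so that $\bar\cC=3/(4m)$. The hypotheses of Theorem 2 hold with
$P_0=1/(2m)$, for which $\bar\cA-\bar\cD P_0=-1/2$. If $P_*$ is replaced by
$R_*=\Psi^2P_0+O(\ve)$ in the second system of (\ref{loops}), its coefficient has
mean
$$
-1+\frac{\overline{\Psi^4}}{2m}+O(\ve)\ \ge\ -1+\frac m2+O(\ve).
$$
This is positive for small $\ve$, so that scalar system is unstable.

\end{document}
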